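\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{How long must a rumor wait?\\ The exact price of source privacy in gossip protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rumor spreads by random calls among $n$ nodes, of which a constant fraction $f/n$ report to an adversary. How many rounds does it cost to hide the source? Bellet, Guerraoui and Hendrikx obtained pure differential privacy with $e^\epsilon=f+1$ in $\mathcal O(n\log n)$ rounds, and weaker guarantees by slowing down standard push by a multiplicative factor. We determine the optimal trade-off over \emph{all} gossip protocols, including the leading constant of the delay. Let $u=(e^\epsilon-f-1)/n$. When $1/n\ll\delta+u\ll1$ and $\delta=\mathcal O(\delta+u)$, the smallest expected spreading time compatible with $(\epsilon,\delta)$-differential privacy is
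\[
\log_2n+\ln n+(1+o(1))\int_0^1\frac{t\,dt}{\delta+ut}.
\]
A similar formula holds for every fixed quantile of the spreading time. One distributed protocol, a random walk of suitable random length followed by standard push, attains all these bounds. The lower bounds cover centralized protocols and use only the order of the messages received by curious nodes. We also show that the optimal time for $e^\epsilon=f+1$ and $\delta=0$ is $\Theta(n)$. Linear time even suffices for slightly better privacy than this, although these parameters had been stated to be optimal.
\end{abstract}

\section{Introduction}

In a \emph{gossip} protocol, nodes that know a rumor pass it to randomly chosen peers. If each of them makes one call per round, which is the standard \emph{push} protocol, then all $n$ nodes of a complete graph are informed after about
\[
\tau_n=\log_2n+\ln n
\]
rounds \cite{pittel,dk14}. The source accounts for a large share of the early calls, however, and an observer can use this to find it.

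Bellet, Guerraoui and Hendrikx \cite{bgh} measured this leak with $(\epsilon,\delta)$-differential privacy (DP), against an adversary who monitors $f$ \emph{curious} nodes. They studied protocols in which a node falls silent with probability $1-s$ after each call. For $s=0$ the rumor performs a random walk, which takes $\mathcal O(n\log n)$ rounds. Their guarantee for this walk is
\begin{equation}\label{eq:curve}
\delta=\frac{f+1-e^\epsilon}{n},\qquad 0\le\epsilon\le\ln(f+1).
\end{equation}
For $s>0$ they obtained $(0,s+(1-s)f/n)$-DP in $\mathcal O(\log(n)/s)$ rounds. These results, like the later trade-offs of Guerraoui et al.\ \cite{gkkpv}, describe particular families of protocols. They leave open how fast an arbitrary protocol can be at a given level of privacy.

We answer this question near the curve~\eqref{eq:curve}. Define
\begin{equation}\label{eq:params}
u=\frac{e^\epsilon-f-1}{n},\qquad \sigma=\delta+u,\qquad
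L=\int_0^1\frac{t\,dt}{\delta+ut},\qquad
\Lambda(\alpha)=\int_\alpha^1\frac{dt}{\delta+ut}.
\end{equation}
The \emph{slack} $\sigma$ vanishes on~\eqref{eq:curve} and measures how much privacy we agree to give up. Parameters $(\epsilon,\delta)$ that depend on $n$ are \emph{near-optimal} if
\[
\sigma\to0,\qquad n\sigma\to\infty,\qquad \delta=\mathcal O(\sigma).
\]
The last condition is automatic when $e^\epsilon\ge f+1$.

\begin{theorem}[The price of privacy]\label{thm:main}
Let $f/n\in(0,1)$ be constant and let $(\epsilon,\delta)$ be near-optimal. Among all $(\epsilon,\delta)$-DP gossip protocols:
\begin{enumerate}
\item the optimal expected spreading time is $\tau_n+(1+o(1))L$;
\item for each fixed $\alpha\in(0,1)$, the optimal number of rounds for informing all nodes with probability at least $1-\alpha$ is $\tau_n+(1+o(1))\Lambda(\alpha)$.
\end{enumerate}
A single protocol, which does not depend on $\alpha$, attains all these bounds.
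\end{theorem}

The cost of privacy is therefore additive. For example, pure DP with $e^\epsilon=f+1+\Delta$ costs $(1+o(1))n/\Delta$ extra rounds when $1\ll\Delta\ll n$. The protocol that achieves this is also $(0,f/n)$-DP, whatever the value of $\Delta$. Table~\ref{tab} gives a comparison with \cite{bgh}.

We also settle the order of the spreading time at the endpoint $e^\epsilon=f+1$, $\delta=0$: it is $\Theta(n)$. In fact, a protocol with linear expected time is strictly more private than~\eqref{eq:curve} for every $\epsilon<\ln(f+1)$. The statement in \cite{bgh} that~\eqref{eq:curve} is optimal among all gossip protocols thus needs a correction of order $1/n$ in $\delta$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|c}
 & Privacy & Spreading time & Proved optimal\\\hline
Muting, $s=0$ \cite{bgh} & $e^\epsilon=f+1$, $\delta=0$ & $\mathcal O(n\log n)$ & no\\
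Muting, $s>0$ \cite{bgh} & $\epsilon=0$, $\delta=s+(1-s)\frac fn$ & $\mathcal O(\log(n)/s)$ & no\\\hline
Theorem~\ref{thm:main} & $e^\epsilon=f+1+\Delta$, $\delta=0$ & $\tau_n+(1+o(1))\,n/\Delta$ & yes\\
Theorem~\ref{thm:main} & $e^\epsilon=f+1$, $\delta>0$ & $\tau_n+(1+o(1))/(2\delta)$ & yes\\
Theorem~\ref{thm:end} & $e^\epsilon=f+1$, $\delta=0$ & $\Theta(n)$ & yes
\end{tabular}
\caption{Privacy and speed for constant $f/n$. The last three rows give expected times, for $1\ll\Delta\ll n$ and $1/n\ll\delta\ll1$. The last column refers to optimality of the time among all gossip protocols.}
\label{tab}
\end{table}

Our protocol follows a known design \cite{crowds,dcrowds,dandelion}: relay the rumor along a path, then spread it. The main technical contribution is the proof that no other design does better. The adversary counts short chains of curious nodes that informed one another. We show that a private protocol must begin as a path, and that the observation must look almost the same once its first entry is removed. Chains must then keep appearing for a long time. A combinatorial argument shows that they can only do so during rounds in which the rumor barely grows.

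Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:end} treats the endpoint, with one calculation deferred to Appendix~\ref{app}.

\section{Background and Related Work}\label{sec:related}

\subsection{Gossiping}

The analysis of push on the complete graph goes back to Frieze and Grimmett \cite{fg} and Pittel \cite{pittel}. We use the following sharp form, due to Doerr and K\"unnemann \cite{dk14}; see also \cite[Table~1]{dk17}. The spreading time of push satisfies, with absolute constants,
\begin{equation}\label{eq:push}
\E\,T_{\rm push}\le\tau_n+\mathcal O(1),\qquad
\Pp(T_{\rm push}>\tau_n+r)=\mathcal O(e^{-\Omega(r)})\quad(r\ge0).
\end{equation}
This is the only result on gossip that our proofs take from the literature.

\subsection{Hiding the Source Behind a Path}

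In Crowds \cite{crowds}, a message is relayed along a random path of geometric length before it is delivered. Reiter and Rubin analyze it through the predecessor of the first corrupt relay, and our privacy calculations use the same method. Danezis et al.\ \cite{dcrowds} introduced D-Crowds, which realizes any law for the path length by a randomly initialized counter. They also showed that the geometric law gives the best anonymity for a given mean latency among such relay schemes. Their result is the closest precedent for our lower bound. It concerns a single message moving along a path, whereas a gossip protocol may have many nodes calling in parallel.

Dandelion \cite{dandelion,dandelionpp} brings the idea to broadcast by following the path with a spreading phase. Its authors point out that separating the two phases need not give the best trade-off between latency and anonymity, and leave this open \cite{dandelion}. Theorem~\ref{thm:main} shows that the separation is asymptotically optimal in the model of \cite{bgh}. The length of the path matters: the delayed start protocol of \cite{bgh} uses a single hop, and is shown there to have outputs that identify the source almost with certainty.

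\subsection{Differential Privacy}

Differential privacy \cite{dwork} was adapted to gossip in \cite{bgh}. Jin, Huang and Dai \cite{jhd} studied general networks with an eavesdropper. Guerraoui et al.\ \cite{gkkpv} proved that pure DP requires $\epsilon\ge\ln(f-1)$ on every graph. They also gave tight analyses of privacy and dissemination time for cobra walks and Dandelion on dense expanders. Their time bounds are specific to these two families. Das et al.\ \cite{trilemma} prove general limits on anonymity, latency and bandwidth for a different problem, in which many users send messages under the eyes of a global observer.

The recursion that defines our path length spends the whole privacy budget at each step. The same principle underlies optimal private partition selection \cite{partition}.

\section{A Model of Privacy and Time for Gossip Protocols}\label{sec:model}

We work in the model of \cite{bgh}, with time measured in synchronous rounds.

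\subsection{Protocols and Observations}

A \emph{call} by an informed node sends the rumor to a target drawn uniformly from all $n$ nodes, independently of the past.

\begin{definition}[Gossip protocols]\label{def:protocol}
A gossip protocol starts with one informed node, the \emph{source}. In each round, every node that was informed before that round may make at most one call. The protocol chooses which nodes call and in which order. It must stop almost surely, with all nodes informed. Its \emph{spreading time} $T$ is the round in which the last node is informed.
\end{definition}

A protocol may be randomized and centralized, and may depend on $n$, $f$ and the source. Time bounds refer to the worst source. A set $\C$ of $f$ nodes is curious, where $1\le f\le n-2$. These nodes follow the protocol, and the protocol does not know which they are. The other $m=n-f$ nodes are \emph{honest}, and the source is one of them. We write $\beta=f/n$.

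The adversary observes the sequence of pairs (caller, target) of all calls whose target is in $\C$, in the order in which they are made. It does not see round numbers.

\begin{assumption}\label{ass}
In Sections~\ref{sec:lower} and~\ref{sec:end}, as in \cite{bgh}, $\beta\in(0,1)$ stays fixed as $n\to\infty$.
\end{assumption}

\subsection{Privacy Definitions}

Let $p_v$ denote probability when the source is $v$. A protocol is \emph{$(\epsilon,\delta)$-DP} if
\[
p_v(S)\le e^\epsilon p_{v'}(S)+\delta
\]
for every $\C$ of size $f$, all honest $v,v'$ and every set $S$ of observations. Integrating over level sets gives the same inequality for expectations of $[0,1]$-valued functions of the observation.

A protocol has \emph{$c$-prediction uncertainty} if $\sum_{v'\notin\C\cup\{v\}}p_{v'}(S)\ge c\,p_v(S)$ for all such $\C$, $v$ and $S$. Under a uniform prior, no observation then gives any node a posterior probability above $1/(1+c)$. Note that $(\epsilon,0)$-DP implies this property with $c=(m-1)e^{-\epsilon}$.

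Throughout, $\psi(t)=\delta+ut=(1-t)\delta+t\sigma$. If $\sigma>0$ then
\begin{equation}\label{eq:psi}
t\sigma\le\psi(t)\le\max(\delta,\sigma)\qquad(0\le t\le1).
\end{equation}
For near-optimal parameters and fixed $\alpha\in(0,1)$, it follows that $L$ and $\Lambda(\alpha)$ are $\Theta(1/\sigma)$. We also have $|u|=\mathcal O(\sigma)$.

\section{Privacy at an Additive Cost}\label{sec:upper}

Fix $\epsilon,\delta\ge0$ with $\sigma>0$, and set
\begin{equation}\label{eq:G}
G_0=1,\qquad G_{k+1}=\max\Big\{0,\frac{G_k-\delta}{1+u}\Big\}.
\end{equation}
Here $1+u\ge1-\beta>0$. Since $\psi>0$ on $(0,1]$, the map in~\eqref{eq:G} strictly decreases every point of $(0,1]$. Hence $G_k$ decreases to $0$, and there is a random integer $K\ge0$ with $\Pp(K\ge k)=G_k$. Algorithm~\ref{alg} relays the rumor $K+1$ times and then runs push.

\begin{algorithm}[ht]
\caption{Relay, then push}\label{alg}
\begin{algorithmic}[1]
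\STATE The source draws $K$ and becomes the \emph{holder}
\FOR{$k=K,K-1,\dots,0$ (one round each)}
\STATE The holder makes a call carrying the counter $k$; the target becomes the holder
\ENDFOR
\STATE $A\leftarrow\{\text{the holder}\}$
\WHILE{$|A|<n$ (one round each)}
\STATE Every node of $A$ makes a call marked ``push''; the targets are added to $A$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

All decisions are local except the stopping test, which is global as in \cite{bgh}. The test uses $A$ and not the set of informed nodes. The push phase therefore depends on the relay phase only through its starting node.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n$, $f$ and all $\epsilon,\delta\ge0$ with $\sigma>0$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and satisfies $\E\,T\le\tau_n+L+\mathcal O(1)$. Moreover, for $\alpha\in(0,1)$ and $r\ge0$,
\[
\Pp\big(T>\tau_n+\max(1,1+u)\Lambda(\alpha)+r\big)\le\alpha+\mathcal O(e^{-\Omega(r)}).
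\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
\textbf{(Privacy)} We define a \emph{summary} of the execution. If some relay call has a curious target, the summary is $(i,k)$, the caller and the counter of the first such call. Otherwise it is the node that starts the push phase. Given the summary, the law of the observation does not depend on the source. So it suffices to prove that the summary is $(\epsilon,\delta)$-DP.

Let $\mu_k=\Pp(K=k)$ and $R_k=\sum_{t\ge1}(1-\beta)^{t-1}\mu_{k+t}$. A summary of the second kind has probability $\sum_k\mu_k(1-\beta)^k/n$ for every source. For the first kind, we sum over the number $t$ of earlier relay calls and find, for honest $i$,
\[
p_v(i,k)=\beta\big(\mu_k\one\{i=v\}+R_k/n\big).
\]
Only the summaries $(v,k)$ can be more likely under $v$ than under $v'$. Thus, for every $S$,
\begin{equation}\label{eq:profile}
p_v(S)-e^\epsilon p_{v'}(S)\le\beta\sum_{k\ge0}\Big(\mu_k-\frac{e^\epsilon-1}{n}R_k\Big)_+ .
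\end{equation}
The expression in parentheses equals $e_k:=\mu_k-(\beta+u)R_k$. We have $R_k=\mu_{k+1}+(1-\beta)R_{k+1}$ and $G_k-(1+u)G_{k+1}=\min(G_k,\delta)$. Therefore
\[
d_k:=e_k-(1-\beta)e_{k+1}=\mu_k-(1+u)\mu_{k+1}=\min(G_k,\delta)-\min(G_{k+1},\delta).
\]
The $d_k$ are nonnegative and sum to at most $\delta$. Since $e_k\to0$, we get $e_k=\sum_{t\ge0}(1-\beta)^td_{k+t}\ge0$. The right side of~\eqref{eq:profile} is then $\beta\sum_ke_k\le\sum_kd_k\le\delta$.

\textbf{(Speed)} We have $T\le K+1+T_{\rm push}$. If $k\ge1$ and $G_k>0$, then $G_{k-1}-G_k=\psi(G_k)$. As $t/\psi(t)$ is nondecreasing, this gives $G_k\le\int_{G_k}^{G_{k-1}}t\,dt/\psi(t)$. Summing over $k\ge1$ yields $\E K\le L$.

For the same $k$ we have $\psi(G_{k-1})=(1+u)\psi(G_k)$, so $\int_{G_k}^{G_{k-1}}dt/\psi(t)\ge1/\max(1,1+u)$. Hence $G_k\ge\alpha$ implies $k\le\max(1,1+u)\Lambda(\alpha)$, and $K$ exceeds this bound with probability less than $\alpha$. Both claims now follow from~\eqref{eq:push}.
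\end{proof}

This proves the upper bounds of Theorem~\ref{thm:main}. For the second one, take $r=\sigma^{-1/2}$ and decrease $\alpha$ by $o(1)$ to absorb the error term. By~\eqref{eq:psi}, this changes $\Lambda(\alpha)$ by $o(1/\sigma)$.

When $\delta=0$, the law of $K$ is geometric and the relay phase is that of Crowds. The counter can then be replaced by one bit indicating the phase: each recipient continues the relay with probability $L/(L+1)$. The guarantees take a form that is easy to compare with~\eqref{eq:curve}.

\begin{corollary}\label{cor:geo}
If $K$ is geometric with mean $L>0$, then $\E\,T\le\tau_n+L+\mathcal O(1)$. The protocol is $(\epsilon,\delta)$-DP for every $\epsilon\ge0$ and has $c$-prediction uncertainty, with
\[
\delta=\frac fn\Big(1-\frac{e^\epsilon-1}{f+n/L}\Big)_+,\qquad c=\frac{n-f-1}{f+1+n/L}.
\]
\end{corollary}

\begin{proof}
Here $\mu_{k+1}=\mu_k/(1+1/L)$, so $R_k=\mu_k/(\beta+1/L)$. Substitute this in~\eqref{eq:profile}, which holds for any law of $K$ and any $\epsilon\ge0$. The value of $c$ follows from pure DP at $e^\epsilon=f+1+n/L$.
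\end{proof}

For $s>0$, the prediction uncertainty proved in \cite{bgh} is $(1-s)(n-f-1)/n$, which is always below $1$. For constant $f/n$, Corollary~\ref{cor:geo} comes within any fixed factor $1+\gamma$ of the value $(n-f-1)/(f+1)$ given there for $s=0$, with only constantly many rounds more than push.

\begin{remark}[A stronger adversary]
The privacy proof still applies if the adversary reads the counters and sees every call from the first curious contact onwards, with times measured from that contact. Given the summary, none of this depends on the source.
\end{remark}

\section{No Gossip Protocol Is Faster}\label{sec:lower}

We now prove the lower bounds of Theorem~\ref{thm:main}. Fix a sequence of $(\epsilon,\delta)$-DP protocols with $n\to\infty$ and near-optimal parameters. In particular $e^\epsilon/f\to1$ and $\delta\to0$.

Let $T_1$ be the first round at whose end at least $n/4$ nodes are informed. The number of informed nodes at most doubles in a round, so the \emph{delay}
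\[
H=T_1-\log_2(n/4)
\]
is nonnegative. Our goal is to show that $H$ is large.

\subsection{What the Adversary Learns About the Infection Tree}

Draw $\C$ uniformly among the sets of size $f$, and draw the source $v$ uniformly among the honest nodes. Give the nodes \emph{ranks} $0,\dots,n-1$ in the order in which they are informed. For $k\ge1$, let $\pi(k)<k$ be the rank of the node that informed the node of rank $k$. Let $X=\{k_1<\dots<k_f\}$ be the set of ranks of the curious nodes.

Given $v$, the set $\C$ is uniform among the $f$-subsets of the other nodes, and the execution does not depend on it. Hence \emph{$X$ is a uniform $f$-subset of $\{1,\dots,n-1\}$, independent of the execution}. We write $\Pp^+,\E^+$ for conditioning on $1\in X$, and $\Pp^-,\E^-$ for conditioning on $1\notin X$. The execution has the same law under both.

Define the bits
\[
B_j=\one\{\pi(k_{j+1})=k_j\},\qquad1\le j<f.
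\]
The adversary can compute them. It keeps the first call received by each curious node, and compares each caller with the preceding target.

\begin{lemma}\label{lem:dp}
For any $(\epsilon,\delta)$-DP protocol and any $[0,1]$-valued function $\varphi$ of the bits,
\begin{equation}\label{eq:star}
f\,\E^+\varphi\le e^\epsilon\,\E^-\varphi+(n-1)\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_0$ be the first observed caller, which is always honest. For fixed $\C$ and honest $i\ne j$, apply DP to the function $\varphi\one\{S_0=i\}$ and the sources $i,j$. Averaging over $i$, $j$ and $\C$ gives
\[
\E[\varphi\one\{S_0=v\}]\le\frac{e^\epsilon}{m-1}\E[\varphi\one\{S_0\ne v\}]+\delta.
\]
If $1\in X$ then $S_0=v$. Also, $\Pp(1\in X)=f/(n-1)$ and $\Pp(1\notin X)=(m-1)/(n-1)$. Therefore
\begin{equation}\label{eq:first}
\frac f{n-1}\E^+\varphi\le\E[\varphi\one\{S_0=v\}]\le\frac{e^\epsilon}{n-1}\E^-\varphi+\delta,
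\end{equation}
as required.
\end{proof}

We compare $\Pp^+$ and $\Pp^-$ through a \emph{shift coupling}. Use the same execution for both. Draw $X^-=\{k_1<\dots<k_f\}$ uniformly among the $f$-subsets of $\{2,\dots,n-1\}$, draw an independent uniform $Q\in\{1,\dots,f\}$, and put
\[
X^+=(X^-\setminus\{k_Q\})\cup\{1\}.
\]
Then $X^\pm$ has the law of $X$ under $\Pp^\pm$. In passing from $X^-$ to $X^+$, the elements before $k_Q$ move one position later, and those after $k_Q$ keep their positions. A superscript $\pm$ marks a quantity computed from $X^\pm$.

\begin{lemma}[Private protocols begin as a path]\label{lem:path}
For every fixed $k\ge1$, $\Pp(\pi(k)=k-1)\to1$. Under $\Pp^+$, any fixed number of initial bits $B_1,B_2,\dots$ converge in law to independent Bernoulli$(\beta)$ variables.
\end{lemma}

\begin{proof}
Always $\pi(1)=0$. Taking $\varphi=1$ in~\eqref{eq:first} gives $\Pp(S_0=v)\le\beta+o(1)$. On the other hand,
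\[
\Pp(S_0=v)\ge\Pp(1\in X)+\Pp(\pi(2)=0)\,\Pp(1\notin X,\,2\in X).
\]
The first term tends to $\beta$ and the last factor to $\beta(1-\beta)>0$. So $\Pp(\pi(2)=1)\to1$, and
\[
\E^+B_1\ge\Pp(\pi(2)=1)\,\Pp^+(2\in X)=\beta-o(1).
\]
For fixed $j$, Lemma~\ref{lem:dp} gives $\E^-B_j\ge\E^+B_j-o(1)$. In the coupling, $B_{j+1}^+=B_j^-$ unless $Q\le j+1$, so $\E^+B_{j+1}\ge\E^-B_j-o(1)$. By induction, $\E^-B_j\ge\beta-o(1)$ for every fixed $j\ge1$.

For $0\le i<k$, let $\omega(i,k)=\Pp^-(k_j=i,\,k_{j+1}=k)$. This is zero for $i\le j$, and otherwise equals
\[
\binom{i-2}{j-1}\binom{n-1-k}{f-j-1}\Big/\binom{n-2}{f}.
\]
In particular it is nondecreasing in $i$. Merging the $j$-th and $(j+1)$-th elements shows that $\sum_k\omega(k-1,k)=\binom{n-3}{f-1}/\binom{n-2}f=f/(n-2)$. Since $X$ is independent of $\pi$,
\[
\E^-B_j=\E\sum_k\omega(\pi(k),k)\le\frac f{n-2}-\Pp\big(\pi(j+2)\ne j+1\big)\,\omega(j+1,j+2).
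\]
As $\omega(j+1,j+2)\to\beta^{j+1}$, we conclude that $\Pp(\pi(j+2)\ne j+1)\to0$.

Finally, under $\Pp^+$ any fixed number of initial gaps $k_{j+1}-k_j$ converge to independent geometric variables, each equal to $1$ with probability $\beta$. By the first claim, for fixed $j$ we have $B_j=\one\{k_{j+1}-k_j=1\}$ with probability tending to $1$.
\end{proof}

\subsection{Privacy Forces Many Visible Chains}

\begin{definition}[Chains]
Fix an integer $h\ge3$. A \emph{chain} is a sequence of ranks $1\le a_1<\dots<a_h<n/4$ with $\pi(a_{i+1})=a_i$ for all $i<h$. It \emph{skips} the other integers of $[a_1,a_h]$. It is \emph{visible} if $X\cap[a_1,a_h]=\{a_1,\dots,a_h\}$. We write $V$ for the number of visible chains.
\end{definition}

A path of length $\Lambda$ contains about $\beta^h\Lambda$ visible chains. The next lemma says that, with probability about $\alpha$, a private protocol shows as many chains as a path of length $\Lambda(\alpha)$.

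\begin{lemma}\label{lem:many}
For all fixed $h\ge3$ and $\alpha,\gamma\in(0,1)$,
\[
\Pp^-\big(V\ge(1-\gamma)\beta^h\Lambda(\alpha)\big)\ge\alpha-o(1).
\]
\end{lemma}

\begin{proof}
Fix a small $\xi>0$, to be chosen at the end, and let $n$ be large.

\textbf{(Good windows)} Let $Y_j=B_jB_{j+1}\cdots B_{j+h-2}$. For an integer $w\ge1$, let
\[
W_j=\one\{Y_j+\dots+Y_{j+w-1}\ge(1-\xi)\beta^{h-1}w\}.
\]
Given the execution, $W_j$ is determined by the \emph{window} $(k_j,\dots,k_{j+\ell-1})$, where $\ell=w+h-1$. The window is \emph{good} if $W_j=1$. For independent Bernoulli$(\beta)$ bits, the sum above has mean $\beta^{h-1}w$ and variance $\mathcal O(w)$. By Chebyshev's inequality and Lemma~\ref{lem:path}, we can thus fix $w$ so that $\Pp^+(W_1=0)\le\xi^2$ for large $n$.

Let $J$ be an independent uniform integer in $[f/20,f/10]$, and put $Z=W_1+\dots+W_J$. By averaging over $J$, inequality~\eqref{eq:star} applies to $[0,1]$-valued functions of $Z$.

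\textbf{(The shift adds a good window)} Use the shift coupling, with the same $J$ on both sides. If window $j$ of $X^-$ does not contain $k_Q$, it is also a window of $X^+$. Its new index is $j$ or $j+1$, and is never $1$. Therefore
\[
Z^+\ge Z^-+1-D,\qquad D=(1-W_1^+)+W_J^-+D',
\]
where $D'$ counts the good windows of $X^-$ with index at most $J$ that contain $k_Q$. Note that $0\le D\le\ell+2$.

Let $z$ be an integer with $1\le z\le\Lambda(\alpha)$. Put $z'=z+\ell+2$, which is $o(n)$, and let $F=\{Z^-\le z'\}$. Given the execution and $X^-$, at most $z'$ values of $J$ satisfy both $W_J^-=1$ and $Z^-\le z'$. So $\E[W_J^-\one_F]=\mathcal O(z'/f)$. Since $Q$ is uniform and independent, $\E[D'\one_F]\le\ell z'/f$. Hence, uniformly in $z$,
\begin{equation}\label{eq:D}
\E[D\one_F]\le\xi^2+o(1)\le2\xi^2.
\end{equation}

\textbf{(A recursion for the tail of $Z$)} Let $\varphi_z$ be $0$ up to $z-\xi/\sigma$, be $1$ from $z$ onwards, and be linear in between. Put $g_z=\E^-\varphi_z(Z)$. This sequence is nonincreasing and $g_0=1$. Outside $F$ we have $\varphi_z(Z^+)=1$. On $F$ we use that $\varphi_z$ is nondecreasing and $(\sigma/\xi)$-Lipschitz. In both cases,
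\[
\varphi_z(Z^+)\ge\varphi_z(Z^-+1)-\frac\sigma\xi D\one_F.
\]
Since $\varphi_z(x+1)=\varphi_{z-1}(x)$, inequality~\eqref{eq:D} gives $\E^+\varphi_z(Z)\ge g_{z-1}-2\xi\sigma$. Insert this in~\eqref{eq:star}, divide by $n$, and use $e^\epsilon=f+1+nu$ and $1/n\le\xi\sigma$. We obtain
\begin{equation}\label{eq:rec}
\beta(g_{z-1}-g_z)\le\psi(g_z)+3\xi\sigma.
\end{equation}

\textbf{(Solving the recursion)} By~\eqref{eq:psi} and~\eqref{eq:rec}, $g_{z-1}-g_z=\mathcal O(\sigma)$. So for $t\in[g_z,g_{z-1}]$ we have $\psi(g_z)\le\psi(t)+\mathcal O(\sigma^2)\le\psi(t)+\xi\sigma$. If also $t\ge\alpha$, then $\sigma\le\psi(t)/\alpha$, and~\eqref{eq:rec} gives
\[
g_{z-1}-g_z\le\Gamma\psi(t),\qquad\text{where }\Gamma=\frac{1+4\xi/\alpha}{\beta}.
\]
The integral of $1/\psi$ over $[g_z,g_{z-1}]\cap[\alpha,1]$ is therefore at most $\Gamma$. Let $z_*=\lceil\Lambda(\alpha)/\Gamma\rceil-1$. If $g_{z_*}\le\alpha$, summing over $z\le z_*$ would give $\Lambda(\alpha)\le z_*\Gamma<\Lambda(\alpha)$. So $g_{z_*}>\alpha$, and
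\begin{equation}\label{eq:Z}
\Pp^-\big(Z\ge\Lambda(\alpha)/\Gamma-1-\xi/\sigma\big)>\alpha.
\end{equation}

\textbf{(From windows to chains)} The number of elements of $X$ below $n/4$ has mean $f/4+\mathcal O(1)$ and variance $\mathcal O(n)$. So with probability $1-o(1)$, the first $J$ windows lie below $n/4$. In that case each $j<J+w$ with $Y_j=1$ gives a different visible chain. Each $Y_j$ occurs in the definition of at most $w$ of the $W_i$, so $V\ge(1-\xi)\beta^{h-1}Z$. Since $\Lambda(\alpha)=\Theta(1/\sigma)$, the lemma follows from~\eqref{eq:Z} when $\xi$ is a small enough constant.
\end{proof}

\subsection{Fast Executions Have Few Visible Chains}

We next charge chains to rounds that contribute to the delay. The first statement is deterministic and does not involve privacy.

\begin{lemma}\label{lem:count}
For all $q,\xi\in(0,1)$ there are integers $M\ge1$, $h\ge3$ and a constant $C_0$ with the following property. In every execution, the numbers $N_s$ of chains that skip exactly $s$ ranks satisfy
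\[
\sum_{s<M}N_s\le(1+\xi)H+C_0,\qquad\sum_{s\ge M}q^sN_s\le\xi H+C_0.
\]
\end{lemma}

\begin{proof}
\textbf{(Slow rounds)} Let $i_t$ be the number of informed nodes after round $t$. The \emph{loss} of round $t$ is $1-\log_2(i_t/i_{t-1})\ge0$. The losses of rounds $1,\dots,T_1$ sum to at most $H$.

Let $D_r$ be the number of these rounds that inform between $1$ and $r$ new nodes, and let $\zeta=\xi/4$. The $j$-th such round starts with at least $j$ informed nodes. If $j\ge2r/\zeta$, its loss is thus at least $1-\log_2(1+r/j)\ge1-\zeta$. It follows that
\begin{equation}\label{eq:slow}
D_r\le\frac H{1-\zeta}+\frac{2r}\zeta.
\end{equation}

Consider a chain that skips $s$ ranks. Its nodes are informed in strictly increasing rounds, none later than $T_1$. For $1<i<h$, all nodes informed in the same round as $a_i$ have ranks strictly between $a_{i-1}$ and $a_{i+1}$. All of them except $a_i$ are skipped. So each of these $h-2$ \emph{inner rounds} informs at most $s+1$ nodes, all with ranks in $[a_1,a_h]$. Note also that a chain is determined by its last rank $a_h$.

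\textbf{(Chains with many skips)} Let $b$ be the largest rank informed in the round of $a_{h-1}$. The ranks strictly between $b$ and $a_h$ are skipped, so $b<a_h\le b+s+1$. There are at most $D_{s+1}$ choices for that round, and therefore $N_s\le(s+1)D_{s+1}$. By~\eqref{eq:slow},
\[
\sum_{s\ge M}q^sN_s\le2H\sum_{s\ge M}(s+1)q^s+\frac2\zeta\sum_{s\ge0}(s+1)^2q^s.
\]
Choose $M$ so that the coefficient of $H$ is at most $\xi$. This choice does not depend on $h$.

\textbf{(Chains with few skips)} Among the chains with fewer than $M$ skips, select the one with the largest last rank. Discard every chain whose last rank lies in its interval $[a_1,a_h]$, and repeat with the remaining chains. Each step discards fewer than $h+M$ chains. The selected intervals are disjoint, so the selected chains have disjoint sets of inner rounds, and all these rounds are counted by $D_M$. Hence
\[
\sum_{s<M}N_s\le\frac{h+M}{h-2}\,D_M.
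\]
Since $1/(1-\zeta)<1+\xi$, the claim follows from~\eqref{eq:slow} for large enough $h$.
\end{proof}

\begin{lemma}\label{lem:few}
For every $\gamma\in(0,1)$ there is $h\ge3$ such that the following holds for any sequence $\lambda\to\infty$. Uniformly over executions with $H\le\lambda$,
\[
\Pp^-\big(V>(1+\gamma)\beta^h\lambda\;\big|\;\text{the execution}\big)\le\gamma+o(1).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:count} with $q=1-\beta/2$ and $\xi=\gamma^2/4$, and fix the execution. Under $\Pp^-$, chains with $a_1=1$ are never visible, and we ignore them. Any other chain with $s$ skips is visible with probability at most
\[
\Big(\frac f{n-2}\Big)^h\Big(\frac{n-2-f}{n-2-h}\Big)^s\le(1+o(1))\beta^hq^s,
\]
uniformly in $s$.

The number of visible chains with at least $M$ skips thus has mean at most $(\xi+o(1))\beta^h\lambda$. By Markov's inequality, it exceeds $(\gamma/2)\beta^h\lambda$ with probability at most $\gamma/2+o(1)$.

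The number of visible chains with fewer than $M$ skips is a sum of $\mathcal O(\lambda)$ indicators, and has mean at most $(1+\xi+o(1))\beta^h\lambda$. The intervals of these chains have bounded length and distinct right endpoints, so each meets $\mathcal O(1)$ others. For bounded $a$ and $b$, the probability that $X$ contains $a$ given ranks of $\{2,\dots,n-1\}$ and avoids $b$ others is $\beta^a(1-\beta)^b+\mathcal O(1/n)$. Indicators with disjoint intervals therefore have covariance $\mathcal O(1/n)$. The variance of the sum is $\mathcal O(\lambda+\lambda^2/n)=o(\lambda^2)$. As $\xi<\gamma/2$, the sum exceeds $(1+\gamma/2)\beta^h\lambda$ with probability $o(1)$.
\end{proof}

\subsection{Spreading Time}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\textbf{(The delay)} Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. Apply Lemma~\ref{lem:few} with $\lambda=(1-2\gamma)\Lambda(\alpha)$, and Lemma~\ref{lem:many} with the resulting $h$. Since $(1+\gamma)(1-2\gamma)<1-\gamma$, they give $\alpha-o(1)\le\Pp(H>\lambda)+\gamma$. As $\gamma$ can be arbitrarily small, for all fixed $\alpha,\gamma\in(0,1)$ we have
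\begin{equation}\label{eq:H}
\Pp\big(H\ge(1-\gamma)\Lambda(\alpha)\big)\ge\alpha-o(1).
\end{equation}

\textbf{(The final phase)} After round $T_1$, some number $U\ge n/2$ of nodes are still uninformed. Conditionally on the past, the number of further calls needed to reach them all is a sum of independent geometric variables with parameters $U/n,\dots,1/n$. Its mean is at least $n\ln(n/2)$ and its variance is at most $2n^2$. A round contains at most $n$ calls. Since $\log_2(n/4)+\ln(n/2)\ge\tau_n-3$, we get
\begin{equation}\label{eq:final}
\E\,T\ge\tau_n-3+\E H,\qquad\Pp(T<\tau_n-3+H-x)\le2/x^2\quad(x>0).
\end{equation}

\textbf{(Expected time)} Fix an integer $r\ge2$. Since $H\ge0$ and $\Lambda(1)=0$,
\[
H\ge(1-\gamma)\sum_{i=1}^{r-1}\Big(\Lambda\big(\tfrac ir\big)-\Lambda\big(\tfrac{i+1}r\big)\Big)\,\one\big\{H\ge(1-\gamma)\Lambda\big(\tfrac ir\big)\big\}.
\]
Take expectations and apply~\eqref{eq:H}. Using $t-\lfloor rt\rfloor/r\le\min(t,1/r)$ and $\psi(t)\ge t\sigma$, we find
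\[
\E H\ge(1-\gamma-o(1))\int_0^1\frac{\lfloor rt\rfloor/r}{\psi(t)}\,dt\ge(1-\gamma-o(1))\Big(L-\frac{1+\ln r}{r\sigma}\Big).
\]
As $L=\Theta(1/\sigma)$ and $r,\gamma$ are arbitrary, $\E H\ge(1-o(1))L$. Now apply~\eqref{eq:final}.

\textbf{(Quantiles)} Suppose that $\Pp(T>t_n)\le\alpha$, and fix $\alpha'\in(\alpha,1)$. By~\eqref{eq:H} and~\eqref{eq:final}, with probability at least $\alpha'-o(1)>\alpha$,
\[
T\ge\tau_n-3-\sigma^{-1/2}+(1-\gamma)\Lambda(\alpha').
\]
So $t_n$ is at least the right side. By~\eqref{eq:psi}, $\Lambda(\alpha)-\Lambda(\alpha')\le\ln(\alpha'/\alpha)/\sigma$. Letting $\alpha'\downarrow\alpha$ and $\gamma\downarrow0$ gives $t_n\ge\tau_n+(1-o(1))\Lambda(\alpha)$.

Both bounds hold for a uniformly random source, and hence for the worst one.
\end{proof}

Prediction uncertainty is weaker than pure DP, but it has the same price.

\begin{corollary}\label{cor:pu}
Let $c=(n-f-1)/(f+1+\Delta)$, where $\Delta\to\infty$ and $\Delta=o(n)$. The optimal expected spreading time among gossip protocols with $c$-prediction uncertainty is $\tau_n+(1+o(1))n/\Delta$.
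\end{corollary}

\begin{proof}
Corollary~\ref{cor:geo} gives the upper bound. The lower bound used DP only in the first display of the proof of Lemma~\ref{lem:dp}. Applying prediction uncertainty to $\varphi\one\{S_0=i\}$ and averaging over $i$ and $\C$ gives $\E[\varphi\one\{S_0=v\}]\le c^{-1}\E[\varphi\one\{S_0\ne v\}]$. This is that display with $e^\epsilon=f+1+\Delta$ and $\delta=0$.
\end{proof}

\section{The Extreme Privacy Case}\label{sec:end}

Theorem~\ref{thm:main} requires the slack to be much larger than $1/n$. We now consider the end of the curve~\eqref{eq:curve}, where there is no slack at all.

\begin{theorem}[Extreme privacy takes linear time]\label{thm:end}
Under Assumption~\ref{ass}, the following hold for large $n$.
\begin{enumerate}
\item Some gossip protocol with $\E\,T=\mathcal O(n)$ is $(\ln(f+1-\beta/3),0)$-DP. For every $0\le\epsilon<\ln(f+1)$, the same protocol is $(\epsilon,\delta)$-DP with some $\delta<(f+1-e^\epsilon)/n$.
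\item Every $(\epsilon,\delta)$-DP gossip protocol with $e^\epsilon\le f+\mathcal O(1)$ and $\delta=\mathcal O(1/n)$ has $\E\,T=\Omega(n)$.
\item Every $(\epsilon,\delta)$-DP gossip protocol, however slow, has $\delta\ge(f-e^\epsilon)/(n-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part we make the relay phase of Algorithm~\ref{alg} non-backtracking. The calculation is in Appendix~\ref{app}.

For the second part, suppose that $\E\,T=o(n)$ along a subsequence, and let $\eta=(n\,\E\,T)^{-1/2}$. Then $\eta\to0$ and $n\eta\to\infty$. For large $n$ the protocol also satisfies DP with the weaker parameters given by $u=\delta=\eta$. These are near-optimal and have $L\ge1/(4\eta)$. Theorem~\ref{thm:main} gives $\E\,T\ge(1/4-o(1))\sqrt{n\,\E\,T}$, which contradicts $\E\,T=o(n)$.

The third part is Lemma~\ref{lem:dp} with $\varphi=1$.
\end{proof}

\begin{remark}[On the optimality of $s=0$]
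The first part contradicts the exact optimality of~\eqref{eq:curve} stated in \cite[Section~4.2]{bgh}. It also gives prediction uncertainty strictly above the value $n/(f+1)-1$ stated there to be optimal. The argument in \cite{bgh} uses that, after an unobserved first call, the source is at least as likely as any other honest node to be the first observed caller. This fails when the protocol steers the rumor away from nodes that held it recently. By the third part, the error in $\delta$ is only $\mathcal O(1/n)$.
\end{remark}

\section{Concluding Remarks}

For a constant fraction of curious nodes and near-optimal privacy, we have determined the delay that source privacy adds to push, both in expectation and at every fixed quantile. Relaying the rumor along a path and then running push is asymptotically optimal. Neither parallel calls nor central coordination can reduce the leading term of the delay.

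Several questions are not settled here. Theorem~\ref{thm:upper} holds for all $f$ and all positive slacks, but our matching lower bound needs $f/n$ constant and $\delta=\mathcal O(\sigma)$. At the endpoint, we have not determined the constant in $\Theta(n)$, nor the best pure privacy level, which we have only located between $e^\epsilon=f$ and $e^\epsilon=f+1-\beta/3$. Finally, our messages carry a counter, or one bit when $\delta=0$, whereas the muting protocols of \cite{bgh} carry nothing but the rumor. It would be interesting to find the exact trade-off under that restriction.

\appendix

\section{Non-Backtracking Relay}\label{app}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:end}]
\textbf{(The protocol)} Let $K$ be geometric with mean $L_0=2n/\beta$, so that $\Pp(K\ge t)=\theta^t$ with $\theta=L_0/(L_0+1)$. We modify the relay phase of Algorithm~\ref{alg} as follows. A call is \emph{void} if its target is the holder or the previous holder. After a void call, the holder and the counter stay the same and the holder calls again in the next round. The other relay calls are \emph{hops}. There are $K+1$ hops, and each takes at most $n/(n-2)$ rounds in expectation. By~\eqref{eq:push}, $\E\,T=\mathcal O(n)$.

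\textbf{(The summary)} If some hop has a curious target, the summary is ``contact by $i$'', where $i$ is the caller of the first such hop. Otherwise it is ``push from $i$'', where $i$ starts the push phase. Void calls before the first contact have honest targets, so they are not observed. At the first contact, the target is uniform in $\C$ and the counter has the law of $K$, independently of the earlier holders. From then on, the protocol uses only the caller, the target and the counter. Given the summary, the observation is thus independent of the source, and it suffices to analyze the summary.

Let $v_0=v,v_1,v_2,\dots$ be the successive holders, extended to an infinite non-backtracking walk independent of $K$. Let $E_t$ be the event that $v_1,\dots,v_t$ are all honest. For an honest node $i\ne v$, put
\[
z=\sum_{t\ge1}\theta^t\,\Pp(E_t),\qquad
x=\sum_{t\ge1}\theta^t\,\Pp(E_t,v_t=v),\qquad
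y=\sum_{t\ge1}\theta^t\,\Pp(E_t,v_t=i).
\]
By symmetry, $y=(z-x)/(m-1)$. Let $\kappa=(n-2)/(n-1)$. The first hop has a curious target with probability $f/(n-1)$. Each later hop does so with probability $f/(n-2)$, as long as no contact has occurred. The summaries ``contact by $v$'' and ``contact by $i$'' therefore have probabilities
\[
P_1=\frac f{n-2}(\kappa+x),\qquad P_2=\frac f{n-2}\,y.
\]
Since $\Pp(K=t-1)=\theta^t/L_0$, the summaries ``push from $v$'' and ``push from $i$'' have probabilities $x/L_0$ and $y/L_0$.

\textbf{(The likelihood ratio)} We have $\Pp(E_t)=\frac{m-1}{n-1}\big(\frac{m-2}{n-2}\big)^{t-1}$. Summing the geometric series gives
\[
z=\frac{(m-1)\kappa}{f'},\qquad\text{where }f'=f+\frac{n-2}{L_0}=f+\frac\beta2+\mathcal O(1/n).
\]
In particular $z=\Theta(1)$. Let $x_t=\Pp(E_t,v_t=v)$. Then $x_1=x_2=0$, and for $t\ge3$,
\[
\Pp(E_{t-1})-x_{t-1}-x_{t-2}\le(n-2)x_t\le\Pp(E_{t-1}).
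\]
Multiply by $\theta^t$ and sum over $t\ge3$. The upper bound shows that $x=\mathcal O(1/n)$, and then the two bounds together give
\[
(n-2)x=\theta^2\,\frac{m-2}{n-2}\,z+\mathcal O(1/n),\qquad\text{so}\qquad\frac xz=\frac{1-\beta}n+\mathcal O(n^{-2}).
\]
Thus $x$ and $y$ are both $\Theta(1/n)$, and
\[
\rho:=\frac{P_1}{P_2}=\frac{f'+(m-1)x/z}{1-x/z}=f'+(1-\beta)^2+\beta(1-\beta)+\mathcal O(1/n)=f+1-\frac\beta2+\mathcal O(1/n).
\]

\textbf{(Conclusion)} Changing the source changes the probability of a ``contact'' summary by a factor of at most $\rho$. It changes that of a ``push'' summary by a factor of $\mathcal O(1)$, which is less than $\rho$ for large $n$. So the protocol is $(\ln\rho,0)$-DP, and $\rho\le f+1-\beta/3$ for large $n$.

It remains to treat $e^\epsilon<\rho$. From $P_1+(m-1)P_2\le1$ we get $P_2\le1/(\rho+m-1)$. Only two ``push'' summaries have different probabilities under two given sources, and these probabilities are $\mathcal O(n^{-2})$. The protocol is therefore $(\epsilon,\delta)$-DP with
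\[
\delta\le\frac{\rho-e^\epsilon}{\rho+m-1}+\mathcal O(n^{-2})
=\frac{f+1-e^\epsilon}n-\frac{(e^\epsilon+m-1)(f+1-\rho)}{n(\rho+m-1)}+\mathcal O(n^{-2}).
\]
The subtracted term is at least $\beta(1-\beta)/(3n)$, which exceeds the error term for large $n$, uniformly in $\epsilon$.
\end{proof}

\end{document}
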